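\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hS}{\hat S}
\newcommand{\hA}{\hat A}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Criterion for Port-Hamiltonian\\ Realizations of Nonminimal Systems with $D+D^\top>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beattie, Mehrmann and Xu characterized the stable, possibly nonminimal, linear time-invariant systems with $D+D^\top>0$ whose Kalman-Yakubovich-Popov inequality has a positive definite solution. A short proof of their theorem is given, including the block diagonal form of the Riccati residual. On the asymptotically stable part of the system, the solution is obtained in one step from an invariant subspace of a perturbed Hamiltonian matrix. Neither the theory of minimal systems nor any existence theorem for algebraic Riccati equations is used. The proof also shows that one of the three conditions in the theorem is redundant.
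\end{abstract}

\noindent
{\bf Keywords:} port-Hamiltonian system, nonminimal realization, Kalman-Yakubovich-Popov inequality, Riccati inequality, Lagrangian invariant subspace.

\noindent
{\bf AMS subject classification.} 93B17, 93C05, 15A24.

\section{Introduction}\label{sec:intro}

This paper gives a short and self-contained proof of the main theorem of Beattie, Mehrmann and Xu \cite[Theorem~18]{BMX}. For a stable system whose feedthrough term has positive definite symmetric part, that theorem decides whether a change of state variables leads to port-Hamiltonian form.

\subsection{The port-Hamiltonian form}

Port-Hamiltonian (pH) models make the energy balance of a system visible in its coefficients; see \cite{MehU23} for a survey. In coordinates where the stored energy is $\frac12\xi^\top\xi$, a linear pH system reads
\begin{equation}\label{pH}
\begin{aligned}
\dot\xi&=(J-R)\xi+(F-P)u,\\
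y&=(F+P)^\top\xi+(S+N)u,
\end{aligned}
\qquad\text{with}\qquad
W:=\begin{bmatrix}R&P\\P^\top&S\end{bmatrix}\ge0,
\end{equation}
where $J$ and $N$ are skew-symmetric. All matrices in this paper are real, and definite or semidefinite matrices are understood to be symmetric.

\subsection{Transformation to pH form}

Let
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du
\end{equation}
be given, with $A\in\R^{n\times n}$, $B,C^\top\in\R^{n\times m}$ and $D\in\R^{m\times m}$. An invertible substitution $\xi=Tx$ determines all coefficients in \eqref{pH}. With $Q=T^\top T$, the matrix $-2W$ is congruent to the left side of the Kalman-Yakubovich-Popov (KYP) inequality
\begin{equation}\label{KYP}
\begin{bmatrix}A^\top Q+QA&QB-C^\top\\B^\top Q-C&-\hS\end{bmatrix}\le0,
\qquad \hS:=D+D^\top .
\end{equation}
A pH form therefore exists exactly when \eqref{KYP} has a solution $Q>0$. This requires $A$ to be \emph{stable}, meaning that $e^{tA}$ is bounded for $t\ge0$. If $e^{tA}\to0$, then $A$ is \emph{asymptotically stable}.

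As in \cite[Theorem~18]{BMX}, we assume throughout that $\hS>0$. The case of singular $\hS$ is reduced to this one in \cite[Section~4]{BMX}, following \cite{WeiWS94}, and we do not revisit that reduction.

\section{Passive systems and the KYP inequality}\label{sec:earlier}

\subsection{Known results for minimal and nonminimal systems}

For minimal systems, Willems \cite{Wil72} showed that \eqref{KYP} has a solution $Q>0$ if and only if the system is passive. The associated Riccati theory is presented in \cite{LanR95}. Symmetric solutions under weaker controllability assumptions are studied in \cite{Fer05,Sch91}, and positive semidefinite solutions without any such assumption in \cite{Hug17}. The gap between passivity and pH structure is examined in \cite{CheGH23}.

The criterion of \cite{BMX} concerns positive definite solutions. It consists of (a) linear conditions on the part of the system that belongs to the purely imaginary eigenvalues of $A$, and two conditions on the minimal subsystem of the remaining part: (b) a stability condition, and (c) the existence of a Lagrangian invariant subspace of its Hamiltonian matrix. The only proof of the full statement known to us is the original one; the later paper \cite{MehX24} refers to it for the existence of a solution.

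That proof reaches the minimal subsystem by two dualizations and applies the classical Riccati theory there. It then extends the solution block by block. The unobservable states need a perturbed Riccati equation, with a separate construction if the Hamiltonian matrix has purely imaginary eigenvalues. The uncontrollable states need a Sylvester equation and a Lyapunov equation. Definiteness is verified after each extension.

\subsection{A construction in one step}

We keep one idea of \cite{BMX}, developed further in \cite{MehX24}: add to the Riccati equation a term $\Xi\ge0$ that leaves the purely imaginary modes untouched. We apply it, however, to the Hamiltonian matrix $H$ of the whole asymptotically stable part, before any equation is solved. Condition (c) provides an invariant subspace $\cL_0$ that carries half of the purely imaginary eigenvalues of $H$. We let $\Xi$ vanish exactly on the state components of $\cL_0$, and form
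\[
\cL_0\oplus\bigl(\text{stable invariant subspace of the perturbed Hamiltonian matrix}\bigr).
\]
One quadratic identity shows that, for small $\Xi$, this subspace is the graph of a positive definite solution. This is Lemma~\ref{lem:main}. It replaces the solution of the minimal problem, the successive extensions and the case distinction.

The other steps are short versions of known arguments, credited where they occur. We take for granted only linear algebra, the continuity of eigenvalues, and the existence, uniqueness and continuation of solutions of ordinary differential equations. Section~\ref{sec:ric} contains the proof, and the result is stated in full as Theorem~\ref{thm:main}.

\section{Riccati inequalities and Hamiltonian matrices}\label{sec:ric}

Put $\hA=A-B\hS^{-1}C$, $G=B\hS^{-1}B^\top$ and $K=C^\top\hS^{-1}C$. For symmetric $Q$, a Schur complement turns \eqref{KYP} into $\Psi(Q)\le0$, where
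\begin{equation}\label{Psi}
\begin{aligned}
\Psi(Q)&:=A^\top Q+QA+(B^\top Q-C)^\top\hS^{-1}(B^\top Q-C)\\
&\phantom{:}=\hA^\top Q+Q\hA+QGQ+K .
\end{aligned}
\end{equation}
Every solution satisfies $A^\top Q+QA\le0$, so $x^\top Qx$ does not increase along $\dot x=Ax$. Letting $t\to\infty$ gives
\begin{equation}\label{psd}
A\text{ asymptotically stable and }\Psi(Q)\le0\quad\Longrightarrow\quad Q\ge0 .
\end{equation}

\subsection{The purely imaginary eigenvalues of $A$}

We count $0$ as purely imaginary. The following decoupling is obtained in \cite{BMX} from the real Jordan form.

\begin{lemma}\label{lem:split}
Let $A=\diag(A_1,A_2)$, where $A_1$ is asymptotically stable and $A_2$ is diagonalizable over $\mathbb C$ with purely imaginary eigenvalues. Partition $B$ and $C$ accordingly, and let $\Psi_1$ be the map \eqref{Psi} for $(A_1,B_1,C_1)$. A symmetric $Q$ satisfies $\Psi(Q)\le0$ if and only if $Q=\diag(Q_1,Q_2)$ with
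\[
\Psi_1(Q_1)\le0,\qquad B_2^\top Q_2=C_2,\qquad A_2^\top Q_2+Q_2A_2=0 .
\]
In this case $\Psi(Q)=\diag(\Psi_1(Q_1),0)$.
\end{lemma}

\begin{proof}
Let $\Psi(Q)\le0$ and $Ax=\lambda x$ with $\operatorname{Re}\lambda=0$. Then $x^*(A^\top Q+QA)x=0$. Hence $(A^\top Q+QA)x=0$ by semidefiniteness, and $(B^\top Q-C)x=0$ by \eqref{Psi}. Since $A_2$ is diagonalizable, the second block columns of $A^\top Q+QA$ and $B^\top Q-C$ vanish. In particular, the off-diagonal block of $Q$ satisfies $A_1^\top Q_{12}+Q_{12}A_2=0$, so $Q_{12}=e^{tA_1^\top}Q_{12}e^{tA_2}\to0$ as $t\to\infty$. Thus $Q_{12}=0$, and the two equations for $Q_2$ follow. The converse and the last formula follow by substitution.
\end{proof}

\subsection{Lagrangian invariant subspaces}

For $z=(x,p)$ and $z'=(x',p')$ in $\R^n\times\R^n$, let $\omega(z,z')=p^\top x'-x^\top p'$. A subspace on which $\omega$ vanishes is \emph{isotropic}. It has at most half the dimension of any space that contains it and on which $\omega$ is nondegenerate. An isotropic subspace of dimension $n$ is \emph{Lagrangian}. A matrix $H$ is \emph{Hamiltonian} if $\omega(Hz,z')+\omega(z,Hz')=0$ for all $z,z'$.

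We write $\cE_-(H)$, $\cE_0(H)$ and $\cE_+(H)$ for the real spectral subspaces of the eigenvalues with negative, zero and positive real part. We call an invariant isotropic subspace $\cL_0\subseteq\cE_0(H)$ \emph{central} if $\dim\cL_0=\frac12\dim\cE_0(H)$. The next lemma is standard, see e.g.\ \cite{FreMX02}.

\begin{lemma}\label{lem:central}
Let $H\in\R^{2n\times2n}$ be Hamiltonian. Then $\cE_-$ is $\omega$-orthogonal to $\cE_-\oplus\cE_0$, and $\dim\cE_-+\frac12\dim\cE_0=n$. Moreover, $H$ has a Lagrangian invariant subspace if and only if it has a central subspace.
\end{lemma}

\begin{proof}
The function $\omega(e^{tH}z,e^{tH}z')$ is constant. For $z\in\cE_\mp$ and $z'\in\cE_\mp\oplus\cE_0$ it tends to $0$ as $t\to\pm\infty$, so it vanishes. Thus the complementary subspaces $\cE_0$ and $\cE_-\oplus\cE_+$ are $\omega$-orthogonal, and $\omega$ is nondegenerate on each. As $\cE_-$ and $\cE_+$ are both isotropic, they have equal dimensions, which gives the formula.

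A Lagrangian invariant subspace is the direct sum of its intersections with $\cE_0$ and $\cE_-\oplus\cE_+$. Both intersections must attain the dimension bound for isotropic subspaces, so the first is central. Conversely, if $\cL_0$ is central, then $\cL_0\oplus\cE_-$ is Lagrangian and invariant.
\end{proof}

With the system \eqref{sys} and a symmetric matrix $\Xi$ we associate the Hamiltonian matrices
\begin{equation}\label{Ham}
H_\Xi=\begin{bmatrix}\hA&G\\-K-\Xi&-\hA^\top\end{bmatrix},
\qquad
H=\begin{bmatrix}\hA&G\\-K&-\hA^\top\end{bmatrix}.
\end{equation}
The graph $\{(x,Qx):x\in\R^n\}$ is Lagrangian exactly when $Q=Q^\top$. It is then invariant under $H_\Xi$ exactly when $-K-\Xi-\hA^\top Q=Q(\hA+GQ)$, that is, when $\Psi(Q)=-\Xi$. In terms of the original coefficients,
\begin{equation}\label{action}
H_\Xi\begin{bmatrix}x\\p\end{bmatrix}
=\begin{bmatrix}Ax+Bv\\-A^\top p+C^\top v-\Xi x\end{bmatrix},
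\qquad v:=\hS^{-1}(B^\top p-Cx),
\end{equation}
and therefore
\begin{equation}\label{identity}
\omega(z,H_\Xi z)=2p^\top Ax+v^\top\hS v+x^\top\Xi x .
\end{equation}

Now consider coefficients in the condensed form
\begin{equation}\label{kalman}
A=\begin{bmatrix}A_{11}&0&A_{13}\\A_{21}&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\qquad
B=\begin{bmatrix}B_{11}\\B_{21}\\0\end{bmatrix},\qquad
C=\begin{bmatrix}C_{11}&0&C_{13}\end{bmatrix},
\end{equation}
where blocks may be void. The orthogonal Kalman decomposition yields this form with $(A_{11},B_{11},C_{11})$ minimal, but our proof needs only the pattern of zeros. Let $H_{11}$ be the matrix $H$ of \eqref{Ham} for $(A_{11},B_{11},C_{11})$, with the same $\hS$. We partition $x$ and $p$ as in \eqref{kalman}.

\begin{lemma}\label{lem:reduce}
In \eqref{kalman}, let $A$ be asymptotically stable. Then $H$ has a Lagrangian invariant subspace if and only if $H_{11}$ has one. Furthermore, $x_3=0$ on $\cE_0(H)$, and the characteristic polynomial of $H_\Xi$ does not depend on the $(3,3)$ block of $\Xi$.
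\end{lemma}

\begin{proof}
In \eqref{action}, $v$ involves neither $x_2$ nor $p_3$. Ordering the variables as $p_3,\,x_2,\,(x_1,p_1),\,p_2,\,x_3$ turns $H$ into
\[
\begin{bmatrix}
-A_{33}^\top&*&*&*&*\\
0&A_{22}&*&*&*\\
0&0&H_{11}&*&*\\
0&0&0&-A_{22}^\top&*\\
0&0&0&0&A_{33}
\end{bmatrix}.
\]
Only the middle diagonal block can have purely imaginary eigenvalues. Hence $p_2=0$ and $x_3=0$ on $\cE_0(H)$, and $(x,p)\mapsto(x_1,p_1)$ is a bijection $\cE_0(H)\to\cE_0(H_{11})$ that intertwines $H$ and $H_{11}$. It preserves $\omega$, since every omitted term contains a $p_2$ or an $x_3$ component. So it matches the central subspaces of $H$ with those of $H_{11}$, and Lemma~\ref{lem:central} gives the first claim.

In the same ordering, $H_\Xi$ has the same first block column and last block row as $H$, and the $(3,3)$ block of $\Xi$ enters only the top right corner. This gives the last claim.
\end{proof}

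\subsection{The case that $A$ is asymptotically stable}

We begin with the necessary conditions. The second one comes from the classical monotonicity of the Riccati differential equation, see e.g.\ \cite{PouPGB86}.

\begin{lemma}\label{lem:nec}
Let $A$ be asymptotically stable, and let $\Psi(Q)\le0$ for some $Q>0$. Then $\hA$ is asymptotically stable and $H$ has a Lagrangian invariant subspace.
\end{lemma}

\begin{proof}
If $\hA x=\lambda x$ with $\operatorname{Re}\lambda\ge0$, then $0\ge x^*\Psi(Q)x\ge x^*Kx$. So $Cx=0$ and $Ax=\lambda x$, which forces $x=0$.

Next solve $\dot X=\Psi(X)$, $X(0)=Q$, in the symmetric matrices, forward in time on the maximal interval. Differentiation gives $\ddot X=Z^\top\dot X+\dot XZ$ with $Z=\hA+GX$. Hence
\[
\Psi(X)=\dot X=\Phi^\top\Psi(Q)\Phi\le0,\qquad\text{where }\dot\Phi=\Phi Z,\quad\Phi(0)=I .
\]
Thus $X$ is nonincreasing, and $X\ge0$ by \eqref{psd}. It therefore exists for all $t\ge0$ and has a limit $X_\infty$. Then $\dot X\to\Psi(X_\infty)$, and this limit is $0$ because $X$ is bounded. The graph of $X_\infty$ is the required subspace.
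\end{proof}

The next lemma is the main step. The argument that $\cL$ is a graph adapts the usual one for stabilizing solutions, see \cite{LanR95}.

\begin{lemma}\label{lem:main}
Let $A$ be asymptotically stable, let $\cL_0$ be a central subspace of $H$, and put
\[
\cN=\{x:(x,p)\in\cL_0\text{ for some }p\}.
\]
Suppose that $\Xi\ge0$ satisfies $\ker\Xi=\cN$ and $\dim\cE_-(H_\Xi)\ge\dim\cE_-(H)$. Then
\[
\cL:=\cL_0\oplus\cE_-(H_\Xi)
\]
is the graph of a matrix $Q>0$ with $\Psi(Q)=-\Xi$.
\end{lemma}

\begin{proof}
The matrices $H_\Xi$ and $H$ agree on $\cL_0$, so $\cL_0$ is an $H_\Xi$-invariant subspace of $\cE_0(H_\Xi)$. By Lemma~\ref{lem:central}, applied to $H_\Xi$ and to $H$, the $H_\Xi$-invariant subspace $\cL$ is isotropic and has dimension at least $n$. So it is Lagrangian, and \eqref{identity} vanishes on it.

Let $z=(x,p)\in\cL$ have $x=0$ or $p=0$. Then \eqref{identity} gives $v=0$ and $\Xi x=0$, and \eqref{action} becomes
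\begin{equation}\label{axes}
H_\Xi z=(Ax,\,-A^\top p).
\end{equation}
Hence $\cL\cap\{x=0\}$ and $\cL\cap\{p=0\}$ are invariant. Since $A$ is asymptotically stable,
\[
\cL\cap\{x=0\}\subseteq\cE_+(H_\Xi),\qquad \cL\cap\{p=0\}\subseteq\cE_-(H_\Xi).
\]
As $\cL\cap\cE_+(H_\Xi)=\{0\}$, the first inclusion shows that $\cL$ is the graph of a matrix $Q$. Thus $Q=Q^\top$ and $\Psi(Q)=-\Xi$, and $Q\ge0$ by \eqref{psd}.

Finally let $Qx=0$. Then $(x,0)\in\cL$, so $(x,0)\in\cE_-(H_\Xi)$ and $\Xi x=0$. The latter means $x\in\cN$, and so $(x,0)=(x,Qx)\in\cL_0$. Since $\cL_0\cap\cE_-(H_\Xi)=\{0\}$, we obtain $x=0$.
\end{proof}

\subsection{The case that $A$ is stable}

The lemmas combine to give the criterion.

\begin{theorem}[{\cite[Theorem~18]{BMX}}]\label{thm:main}
In \eqref{sys}, let $A$ be stable and $\hS=D+D^\top>0$. Choose an invertible $M$ with
\[
MAM^{-1}=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad
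MB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad
CM^{-1}=\begin{bmatrix}C_1&C_2\end{bmatrix},
\]
where $A_1$ is asymptotically stable and $A_2$ is diagonalizable over $\mathbb C$ with purely imaginary eigenvalues. Choose an orthogonal $U$ such that $(U^\top A_1U,\,U^\top B_1,\,C_1U)$ has the form \eqref{kalman}. Then \eqref{KYP} has a solution $Q>0$ if and only if
\begin{enumerate}
\item[\rm(a)] some $Q_2>0$ satisfies $B_2^\top Q_2=C_2$ and $A_2^\top Q_2+Q_2A_2=0$,
\item[\rm(b)] $A_{11}-B_{11}\hS^{-1}C_{11}$ is asymptotically stable, and
\item[\rm(c)] $H_{11}$ has a Lagrangian invariant subspace.
\end{enumerate}
In this case there are arbitrarily small $\wt\Xi_{11}\ge0$ with the following property. For every $\wt\Xi_{22}>0$ of the size of $A_{33}$ there is a $Q_1>0$ with
\begin{equation}\label{residual}
\Psi_1(Q_1)=-U\diag(\wt\Xi_{11},\wt\Xi_{22})U^\top,
\end{equation}
where $\Psi_1$ is the map \eqref{Psi} for $(A_1,B_1,C_1)$, and for every $Q_2$ as in {\rm(a)},
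\begin{equation}\label{solution}
Q=M^\top\diag(Q_1,Q_2)M>0,\qquad
\Psi(Q)=M^\top\diag(\Psi_1(Q_1),0)M\le0 .
\end{equation}
\end{theorem}

\begin{proof}
A change of state variables transforms $Q$ and $\Psi(Q)$ by the same congruence, so we may take $M=I$ and $U=I$. We apply Lemmas~\ref{lem:central}--\ref{lem:main} to $(A_1,B_1,C_1)$ and its Hamiltonian matrices $H$ and $H_\Xi$.

Let $Q>0$ solve \eqref{KYP}. Lemma~\ref{lem:split} gives (a) and a $Q_1>0$ with $\Psi_1(Q_1)\le0$. Lemmas~\ref{lem:nec} and~\ref{lem:reduce} give (c). By Lemma~\ref{lem:nec}, $A_1-B_1\hS^{-1}C_1$ is asymptotically stable. In the ordering $x_2,x_1,x_3$ this matrix is block triangular with middle block $A_{11}-B_{11}\hS^{-1}C_{11}$, which gives (b).

Conversely, assume (c). By Lemmas~\ref{lem:reduce} and~\ref{lem:central}, $H$ has a central subspace $\cL_0$, and $x_3=0$ on the corresponding space $\cN$. The orthogonal projector onto $\cN^\perp$ therefore has the form $\diag(\Pi,I)$, with $I$ of the size of $A_{33}$. For $\varepsilon>0$ and $\wt\Xi_{22}>0$, the matrix
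\[
\Xi=\diag(\wt\Xi_{11},\wt\Xi_{22}),\qquad\wt\Xi_{11}=\varepsilon\Pi,
\]
is positive semidefinite with kernel $\cN$. The eigenvalues of $H_\Xi$ do not depend on $\wt\Xi_{22}$, by Lemma~\ref{lem:reduce}. By their continuity, $\dim\cE_-(H_\Xi)\ge\dim\cE_-(H)$ for all $\wt\Xi_{22}$ once $\wt\Xi_{11}$ is small enough. Lemma~\ref{lem:main} now yields $Q_1>0$ with \eqref{residual}. If (a) holds as well, Lemma~\ref{lem:split} gives \eqref{solution}.
\end{proof}

\begin{remark}\label{rem:redundant}
Only (c) was used to construct $Q_1$, and the existence of $Q_1$ implies (b). So (c) implies (b), and (b) can be dropped from the theorem.
\end{remark}

\begin{remark}\label{rem:skew}
In \cite{BMX} the second equation in (a) is written as $A_2Q_2=Q_2A_2$. The derivation there normalizes $A_2$ to be skew-symmetric, and then the two equations coincide. The form used here is valid for every choice of $M$.
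\end{remark}

\begin{remark}\label{rem:choices}
The proof also covers all the choices of $\wt\Xi_{11}$ allowed in \cite{BMX}, where $(A_{11},B_{11},C_{11})$ is minimal. Until its last paragraph, the proof of Lemma~\ref{lem:main} uses only $\cN\subseteq\ker\Xi$. The argument giving \eqref{axes} shows that $\ker Q$ is an $A$-invariant subspace of $\ker C\cap\ker\Xi$; compare \cite[Proposition~3.1]{CheGH23}. So the hypothesis $\ker\Xi=\cN$ may be replaced by
\begin{equation}\label{variant}
\cN\subseteq\ker\Xi,\qquad\text{and no eigenvector $x$ of $A$ has $Cx=0$ and $\Xi x=0$.}
\end{equation}
We check this for the asymptotically stable part in the form \eqref{kalman}. Since $\wt\Xi_{22}>0$, an eigenvector violating \eqref{variant} must have $x_3=0$.

If $H_{11}$ has no purely imaginary eigenvalues, then $\cN=\{0\}$, and \eqref{variant} is the observability condition that \cite{BMX} imposes on the small matrix $\wt\Xi_{11}$.

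Otherwise, \cite{BMX} starts from a solution $X=\diag(X_{11},0)$ of the Riccati equation of the $(x_1,x_2)$ subsystem. Let $Z$ be the matrix $\hA+GX$ of that subsystem. There, $\wt\Xi_{11}\ge0$ is small, vanishes on $\cE_0(Z)$, and annihilates no eigenvector of $Z$ whose eigenvalue has negative real part. The graph of $X$ over $\cE_0(Z)$ is central for the subsystem. By the proof of Lemma~\ref{lem:reduce}, with the first two blocks merged into the first, it lifts to a central $\cL_0$ with $\cN=\cE_0(Z)\times\{0\}\subseteq\ker\Xi$. An eigenvector violating \eqref{variant} also has $x_1=0$, because $(A_{11},C_{11})$ is observable. Then $(0,x_2)$ is an eigenvector of $Z$ for an eigenvalue of $A_{22}$, and $\wt\Xi_{11}$ annihilates it, which was excluded. So \eqref{variant} holds in both cases.
\end{remark}

The following example shows why the kernel of $\Xi$ has to be prescribed.

\begin{example}
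Let $A=\diag(-2,-1)$, $B=[\,1\;\;1\,]^\top$, $C=[\,-1\;\;0\,]$ and $\hS=1$. The second state is unobservable, and $H$ has the eigenvalues $0,0,\pm1$. A central subspace is spanned by $(x,p)$ with $x=[\,1\;\;2\,]^\top$ and $p=[\,1\;\;0\,]^\top$. Every symmetric $Q$ satisfies $x^\top\Psi(Q)x=(B^\top Qx-1)^2\ge0$. Hence $\Psi(Q)=-\Xi\le0$ forces $\Xi x=0$, and no $\Xi>0$ can be used. With $w=[\,2\;\;{-1}\,]^\top$ and $\Xi=\varepsilon ww^\top$, $0<\varepsilon<1$, Lemma~\ref{lem:main} gives
\[
Q=\diag(1,0)+\bigl(1-\sqrt{1-\varepsilon}\,\bigr)ww^\top>0 .
\]
\end{example}

\section{Conclusions}

For stable systems with $D+D^\top>0$, the criterion of \cite{BMX} has been proved without the theory of minimal systems. After the purely imaginary eigenvalues of $A$ are split off, necessity follows from an eigenvector argument and a monotone Riccati flow. Sufficiency follows from a single invariant subspace of a perturbed Hamiltonian matrix, which treats the uncontrollable and unobservable states together with the others. Conditions (a) and (c) alone decide whether such a system can be transformed to the form \eqref{pH}.

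\end{document}
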